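\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

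\title{Certified Integrated Gradient attribution for Gaussian Processes with softmax likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian Process (GP) classifiers attach uncertainty to their predictions, and Integrated Gradients distribute these predictions over the input features. The softmax inverse link-function makes the two hard to combine. The available formula for the mean attribution is a Taylor approximation without an error bound, and it gives no information on attribution uncertainty. This paper gives exact integral formulas for the mean and for all joint moments of the attributions. For $C$ independent latent GPs with squared exponential kernels, we prove that every moment of fixed order, path integral included, can be computed deterministically to accuracy $\eps$ in $C\cdot\mathrm{poly}(B,\log(C/\eps))$ operations, where $B$ is an explicit scale parameter of the posterior. The result extends to outputs that share $d$ latent processes, with an exponent linear in $d$. Under the randomized Exponential Time Hypothesis this linear growth is necessary, and unrestricted correlation forces a cost of $\eps^{-\Omega(1)}$. We also bound the error of the Taylor approximation at every order, with sharp rates and with constants that do not depend on $C$.
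\end{abstract}

\section{Introduction}
An explanation of a prediction is useful only if it is computed correctly. For probabilistic classifiers this is a real concern, since the prediction is an integral over a posterior distribution and the explanation is a further integral of its derivatives. If both are approximated without error control, a user cannot tell whether an attribution reflects the model or the approximation. Gaussian Processes (GPs) are a natural setting in which to ask for guarantees, because their values and derivatives are jointly Gaussian.

\textbf{Problem.} The main theorem of \citet{seitz} gives the posterior mean of Integrated Gradients \citep{sundararajan} for a sparse variational GP composed with an inverse link-function, with the path integral replaced by a Riemann sum. Its square, exponential and probit cases are closed formulas. Its sigmoid and softmax cases are second-order Taylor approximations. That paper leaves three problems open: an error bound for these approximations, an accurate treatment of the softmax, and the posterior uncertainty of the attributions.

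\textbf{Contribution.} We solve all three. Theorem~\ref{thm:mean} replaces the two approximate cases by identities, and bounds their discretization error uniformly in the number of classes and in the means and variances of the logits. It also corrects a coefficient in the exponential and probit cases. Theorem~\ref{thm:moments}, our main result, computes any joint moment of the attributions, and in particular any covariance, at a cost that is nearly linear in the number of classes and polylogarithmic in the inverse accuracy. It covers the exact path integral and outputs that share latent processes. Theorem~\ref{thm:taylor} is the missing Taylor bound. Theorem~\ref{thm:lower} shows, under a standard complexity hypothesis, that the exponent paid for shared processes in Theorem~\ref{thm:moments} is optimal up to a constant factor.

\textbf{Related work.} For GP regression, \citet{butler} show that Integrated Gradients are again Gaussian and compute their means and variances, and \citet{chau} obtain Gaussian laws for Shapley values. These results rest on linearity, which an inverse link-function destroys. The discretization error along the path is studied for deterministic models by \citet{swain}.

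A second line of work approximates the Gaussian mean of the softmax in closed form \citep{daunizeau,lu}. \citet{mucsanyi} replace the softmax by other normalized activations and analyze the resulting approximation. The error of such closed forms is fixed once the posterior is given.

The Gumbel representation of the softmax as an integral of a product is classical, and \citet{liu} use it to derive variational bounds for GP classification. Closest to our algorithm is the work of \citet{cotton21,cotton26} on choice probabilities. He computes all $C$ probabilities from one shared product on a lattice and handles correlation by conditioning on common factors. The cost is proportional to $C$, the lattice size and the number of factor nodes. We use both devices and claim neither. To our knowledge, the new parts are the uniform error bounds for attributions, the joint moments along a path, the proved cost as a function of the accuracy, and the lower bound.

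Several proof techniques are also borrowed. The analysis of the trapezoidal rule by Poisson summation is surveyed by \citet{trefethen}, and Lemma~\ref{lem:theta} is a version, with derivatives, of the exponential-sum approximation of $1/x$ \citep{beylkin}. Dimension-free bounds on derivatives of the log-sum-exp function are familiar from Gaussian approximation \citep{cck}. Encoding discrete choices by points in convex position in orthogonal planes is a known device in parameterized geometry \citep{knauer}.

\textbf{Outline.} Sections 2 and 3 fix the model and the attributions. Section 4 states the results, Section 5 illustrates them on examples, and Section 6 discusses what remains open. The proofs are in the appendices.

\textbf{Notation.} There are $M$ features and $C$ outputs, with $C\geq2$ for the softmax $S_c(\bz)=e^{z_c}/\sum_je^{z_j}$. The sigmoid is $s$, and $\phi,\Phi$ are the standard normal density and distribution function. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For a vector, $\|\cdot\|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm. Appendix A lists the recurring symbols.

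\section{Gaussian Process posteriors with several outputs}

\subsection{Sparse variational posteriors}
A sparse variational GP (SVGP) is specified by a centered prior with kernel $k$, inducing locations $\bX_U$ with invertible Gram matrix $\bK_{UU}$, and a distribution $\mathcal N(\ba,\bS)$ for the inducing values \citep{titsias,hensman}. Its posterior is the law of
\begin{equation}\label{eq:svgp}
f(\cdot)=\tilde f(\cdot)+k(\cdot,\bX_U)\bK_{UU}^{-1}\big(\mathbf f_U-\tilde f(\bX_U)\big),
\end{equation}
where $\tilde f$ is a prior draw and $\mathbf f_U\sim\mathcal N(\ba,\bS)$ is independent of it. Our running example is the squared exponential (SE) kernel $k(\bx,\bx')=\theta\exp(-\|\bx-\bx'\|^2/(2l^2))$.

\subsection{Independent and shared processes}
Throughout, $F=(f^{(1)},\dots,f^{(C)})$ is a jointly Gaussian process on $\R^M$ with continuously differentiable sample paths. Then $F$ and its first derivatives are jointly Gaussian, with continuous means and covariances. Variances may vanish.

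In \citet{seitz} the coordinates of $F$ are independent SVGPs. More generally, we say that $F$ has \emph{$d$ shared processes} if
\begin{equation}\label{eq:shared}
F=F_0+\bA F_1,\qquad \bA\in\R^{C\times d}.
\end{equation}
Here $F_0$ has independent coordinates, $F_1$ is a centered $d$-dimensional GP independent of $F_0$, and both have continuously differentiable paths. Independent outputs are the case $d=0$.

\section{Path-based attribution}
Fix a target $\bx$ and a baseline $\bx^B$. Put $\Delta=\bx-\bx^B$ and $\bx_\alpha=\bx^B+\alpha\Delta$ for $\alpha\in[0,1]$, and define random vectors $Z(\alpha),Y_k(\alpha)\in\R^C$ by
\[
Z_j(\alpha)=f^{(j)}(\bx_\alpha),\qquad Y_{jk}(\alpha)=\Delta_k\,\partial_kf^{(j)}(\bx_\alpha).
\]
For an inverse link-function $G$ and a probability measure $\nu$ on $[0,1]$, the attribution of output $c$ to feature $k$ is the random variable
\begin{equation}\label{eq:ig}
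IG^\nu_{ck}=\int\nabla G_c(Z(\alpha))^TY_k(\alpha)\,\nu(d\alpha).
\end{equation}
Lebesgue measure gives the exact Integrated Gradient $IG_{ck}$, which satisfies the completeness identity $\sum_kIG_{ck}=G_c(F(\bx))-G_c(F(\bx^B))$. The uniform measure on $\{1/R,\dots,R/R\}$ gives the Riemann sum of \citet{seitz}. Our cost bounds depend on the posterior through one scale parameter.

\begin{definition}\label{def:B}
Let $B\geq2$. The process $F$ is \emph{$B$-bounded} if $\Var Z_j(\alpha)\leq B^2$ and $\|Y_{jk}(\alpha)\|_2\leq B$ for all $j,k,\alpha$. It is \emph{$B$-analytic} if, in addition, its paths are smooth and the derivatives with respect to $\alpha$ satisfy
\[
\|Z_j^{(n)}(\alpha)\|_2\leq n!\,B^n,\qquad \|Y_{jk}^{(n)}(\alpha)\|_2\leq n!\,B^{n+1}\qquad(n\geq1).
\]
\end{definition}

\begin{lemma}\label{lem:se}
If each coordinate of $F$ is an SVGP with SE kernel, then $F$ is $B$-analytic, where $B$ is the maximum over the coordinates of
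\[
2\big(1+\rho\sqrt\theta\big)\big(1+\|\Delta\|/l\big),\qquad \rho^2=1+\tr\big(\bK_{UU}^{-1}(\bS+\ba\ba^T)\big).
\]
\end{lemma}
The proof is in Appendix B.

\section{Exact and certified explanations for non-Gaussian likelihoods}
We begin with the mean. Fix $k$ and $\alpha$, drop them from the notation, and write
\[
m_j=\E Z_j,\qquad v_j=\Var Z_j,\qquad \mu_j=\E Y_j,\qquad \gamma_j=\Cov(Z_j,Y_j).
\]
Let $\bar v=\max_jv_j$, $\bar\mu=\max_j|\mu_j|$ and $\bar\gamma=\max_{i,j}|\Cov(Z_i,Y_j)|$. For all links considered here, Fubini's theorem gives
\begin{equation}\label{eq:J}
\E\,IG^\nu_{ck}=\int J_c\,d\nu,\qquad J_c=\E\big[\nabla G_c(Z)^TY\big].
\end{equation}
We will repeatedly use Gaussian integration by parts \citep{stein}.

\begin{lemma}\label{lem:stein}
Let the vector $Z$ and the scalar $y$ be jointly Gaussian, possibly degenerate. If $g$ is continuously differentiable and $g,\nabla g$ grow at most exponentially, then
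\[
\E[g(Z)y]=\E y\;\E g(Z)+\sum_i\Cov(Z_i,y)\,\E\,\partial_ig(Z).
\]
\end{lemma}

For the softmax, put $\Psi(u)=\exp(-e^u)$ and $\psi(u)=-\Psi'(u)=\exp(u-e^u)$, and define
\begin{equation}\label{eq:W}
\begin{gathered}
P_j(t)=\E\,\Psi(Z_j-t),\qquad Q_j=-\mu_jP_j'+\gamma_jP_j'',\\
W_c=Q_c'\prod_{j\neq c}P_j+P_c'\sum_{j\neq c}Q_j\prod_{i\neq c,j}P_i.
\end{gathered}
\end{equation}
Each $P_j$ is a one-dimensional Gaussian mean that involves a single class.

\begin{theorem}\label{thm:mean}
Let $F$ have independent coordinates. For every $\nu$, the mean attribution is given by \eqref{eq:J} with the following integrands, where the class index is dropped for a single output.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|l}
\hline
\textbf{Inverse link-function} & \textbf{Exact integrand} $J_c$\\
\hline\hline
Square & $2m\mu+2\gamma$\\
Exponential & $e^{m+v/2}(\mu+\gamma)$\\
Probit & $\frac1{\sqrt{1+v}}\,\phi\big(\frac m{\sqrt{1+v}}\big)\big(\mu-\frac{\gamma m}{1+v}\big)$\\
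Sigmoid & $\int_\R Q'(t)\exp(-e^{-t})\,dt$\\
Softmax & $\int_\R W_c(t)\,dt$\\
\hline
\end{tabular}
\end{center}
For the softmax and every step size $0<h\leq1$,
\begin{equation}\label{eq:lattice}
\sum_{c=1}^C\Big|J_c-h\sum_{n\in\Z}W_c(nh)\Big|\leq\big(105\,\bar\mu\,h^{-3/2}+700\,\bar\gamma\,h^{-5/2}\big)\,e^{-\pi^2/h}.
\end{equation}
For no $h$ and no $C$ can the constant $105$ be replaced by a number below $4\pi^2$.
\end{theorem}

The proof is in Appendix C. The sigmoid is the softmax with $C=2$ and $f^{(2)}\equiv0$, so every softmax result below covers it too.

The exponential and probit rows differ from those printed in \citet{seitz}. There, the regression coefficient of the derivative on the function value is divided by the variance of the derivative, whereas it should be divided by the variance of the function value. Section 5.1 shows that this changes the answer.

Next we turn to attribution uncertainty and to the total cost. Fix $p$ pairs $(c_a,k_a)$ of a class and a feature, with repetitions allowed. Let $g_{aj}=\psi$ if $j=c_a$ and $g_{aj}=\Psi$ otherwise. For $\alpha_1,\dots,\alpha_p\in[0,1]$ and $t_1,\dots,t_p\in\R$, define the polynomial
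\begin{equation}\label{eq:Pi}
\Pi_j(\eta)=\E\prod_{a=1}^p\Big(g_{aj}\big(Z_j(\alpha_a)-t_a\big)+\eta_a\,g_{aj}'\big(Z_j(\alpha_a)-t_a\big)\,Y_{jk_a}(\alpha_a)\Big).
\end{equation}
It involves class $j$ only. We write $[\eta_1\cdots\eta_p]$ for extraction of the coefficient of this monomial.

An \emph{operation} is a real arithmetic operation, a comparison, an evaluation of an elementary function, or a request for one mean or covariance of the processes in \eqref{eq:shared} and their first derivatives. Gauss--Legendre nodes and weights do not depend on the model and are taken as tabulated.

\begin{theorem}\label{thm:moments}
Let $G$ be the softmax and let $F$ have $d$ shared processes. Let $p\geq1$ and $0<\eps<1/2$, and write $\Lambda=\log(CB/\eps)$. Implied constants depend only on $p$ and $d$.
\begin{enumerate}
\item[(a)] If $d=0$, then for every $\nu$,
\begin{equation}\label{eq:moments}
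\E\prod_{a=1}^pIG^\nu_{c_ak_a}=\int_{[0,1]^p}\int_{\R^p}[\eta_1\cdots\eta_p]\prod_{j=1}^C\Pi_j(\eta)\;dt\;\nu^{\otimes p}(d\alpha).
\end{equation}
\item[(b)] If $F$ is $B$-bounded and $\nu$ is supported on $R$ points, a deterministic algorithm computes $\E\prod_aIG^\nu_{c_ak_a}$ to within $\eps$ using
\begin{equation}\label{eq:cost}
O\Big(C\,\big(RB^2\Lambda^{7/2}\big)^p\,\big(B\Lambda^2\big)^{2pd}\Big)
\end{equation}
operations.
\item[(c)] If $F$ is $B$-analytic, a deterministic algorithm computes the moment $\E\prod_aIG_{c_ak_a}$ of the exact Integrated Gradients to within $\eps$ using
\[
O\Big(C\,\big(B^3\Lambda^5\big)^p\,\big(B\Lambda^2\big)^{2pd}\Big)
\]
operations.
\end{enumerate}
For $p=1$ and a fixed feature, these counts suffice for all $C$ classes together.
\end{theorem}

The proof is in Appendix D and accounts for every truncation and quadrature, including those for the Gaussian means in \eqref{eq:Pi}. By Lemma~\ref{lem:se}, part (c) with $d=0$ applies to the softmax model of \citet{seitz} with SE kernels. The cases $p=1,2$ give the posterior covariance of any two attributions.

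We now return to the Taylor approach. For $n\geq1$, expand $\bz\mapsto\nabla S_c(\bz)^T\E[Y\mid Z=\bz]$ to degree $2n$ around $\bm=\E Z$, and let $T_c^{(n)}$ be the mean of this polynomial at $Z$. The scheme of \citet{seitz} is the case $n=1$. Put $\kappa_r=\sum_{\mathcal P}(|\mathcal P|-1)!$, where $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$.

\begin{theorem}\label{thm:taylor}
Let $G$ be the softmax.
\begin{enumerate}
\item[(a)] For every $C$ and any correlation between the outputs,
\[
\sum_{c=1}^C\big|J_c-T_c^{(n)}\big|\leq\kappa_{2n+4}\,\bar\mu\,\frac{(\bar v/2)^{n+1}}{(n+1)!}+\kappa_{2n+3}\,\bar\gamma\,\frac{(\bar v/2)^n}{n!}.
\]
\item[(b)] For independent outputs and every $c$, $\;|J_c-T_c^{(1)}|\leq4.1\,\bar\mu\bar v^2+3.2\,\bar\gamma\bar v$.
\item[(c)] The orders $\bar\mu\bar v^{n+1}$ and $\bar\gamma\bar v^n$ are both attained with two independent outputs, and the constant $4.1$ cannot be lowered below $1/4$. For every $\bar v>0$ there is such a model in which the sequence $(T_1^{(n)})_{n\geq1}$ is unbounded.
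\end{enumerate}
\end{theorem}

The proof is in Appendix E. By part (c), raising the Taylor order cannot take the place of Theorem~\ref{thm:moments}.

Finally, we ask whether the factor $B^{O(d)}$ in Theorem~\ref{thm:moments} is needed. The \emph{randomized Exponential Time Hypothesis} (rETH) states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$ \citep{impagliazzo,dell}. Consider the models with one feature and $d$ shared linear processes,
\begin{equation}\label{eq:linear}
F(x)=x(\bm+\bA\xi),\qquad \xi\sim\mathcal N(0,\mathbf I_d),
\end{equation}
with baseline $0$ and target $1$. The entries of $\bm$ and $\bA$ are integers of absolute value at most $B$. For fixed $d$ these models are $O(B)$-analytic.

\begin{theorem}\label{thm:lower}
Assume rETH. There are constants $\chi>0$ and $d_0$ such that the following holds for every fixed $d\geq d_0$. No randomized algorithm, given $\bm$, $\bA$ and $\eps$, computes the softmax attribution $\E\,IG_{11}$ of \eqref{eq:linear} to within $\eps$ with probability at least $2/3$ in time $O\big((CB)^{\chi d}\,\eps^{-\chi}\big)$.
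\end{theorem}

The proof is in Appendix F. Thus the exponent in Theorem~\ref{thm:moments} must grow linearly with $d$, already for means.\footnote{Theorem~\ref{thm:lower} counts bit operations. On the models \eqref{eq:linear} the upper bound $C(B\Lambda)^{O(d)}$ holds in that sense too. By completeness it suffices to apply Lemma~\ref{lem:gauss} to $\xi\mapsto S_1(\bm+\bA\xi)$. This gives a positively weighted sum of numbers in $[0,1]$, each of which is needed to $O(\Lambda)$ bits.} Taking $d$ large also rules out time $\mathrm{poly}(C,B,d)\,\eps^{-\chi}$ for unrestricted correlation. Since $O(\eps^{-2})$ Monte Carlo draws suffice for \eqref{eq:linear}, polynomial dependence on $1/\eps$ is both necessary and sufficient among algorithms that are polynomial in $C$, $B$ and $d$.

\section{Examples}
Both examples can be checked by hand.

\subsection{Completeness for the exponential inverse link-function}
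Let $f(x)=x\xi$ with $\xi$ standard normal, baseline $0$ and target $1$. Then $m=\mu=0$, $v=\alpha^2$ and $\gamma=\alpha$. Theorem~\ref{thm:mean} gives $\int_0^1\alpha e^{\alpha^2/2}d\alpha=\sqrt e-1$. This equals $\E e^{f(1)}-\E e^{f(0)}$, as completeness requires. The formula printed in \citet{seitz} tends instead to $\int_0^1\alpha^3e^{\alpha^2/2}d\alpha=2-\sqrt e$ as $R\to\infty$.

\subsection{Taylor approximation and lattice sums for two classes}
Let
\begin{equation}\label{eq:example}
f^{(1)}(x)=x+\sqrt v\,\xi_1,\qquad f^{(2)}(x)=-x+\sqrt v\,\xi_2,
\end{equation}
with independent standard normal $\xi_1,\xi_2$, baseline $-1$ and target $0$. At $\alpha=1$ we have $J_1=2\,\E s'(\sqrt{2v}\,\xi_1)>0$, while $T_1^{(1)}=1/2-v/4$. The Taylor integrand therefore has the wrong sign once $v>2$. By continuity, so does the whole attribution if the baseline is moved close enough to the target.

In contrast, \eqref{eq:lattice} gives the following guarantees for any variances and any number of classes.
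\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
\hline
Step size $h$ & $1/2$ & $1/3$ & $1/4$\\
\hline\hline
Coefficient of $\bar\mu$ & $8.0\cdot10^{-7}$ & $7.6\cdot10^{-11}$ & $6.1\cdot10^{-15}$\\
Coefficient of $\bar\gamma$ & $1.1\cdot10^{-5}$ & $1.6\cdot10^{-9}$ & $1.7\cdot10^{-13}$\\
\hline
\end{tabular}
\end{center}

\section{Discussion}
The softmax is no obstacle to accurate Integrated Gradients for GP models. With independent outputs, or a fixed number of shared processes, attributions and their uncertainty can be computed at a cost polynomial in the number of correct digits. Under rETH, the real obstacle is correlation of high rank.

\textbf{Limitations.} \textit{Cost.} We have not optimized the powers of $B$ and $\Lambda$, and the bounds grow exponentially with the order of the moment. \textit{Implementation.} Theorem~\ref{thm:moments} assumes exact real arithmetic, and we report no numerical experiments. \textit{Smoothness.} For kernels of finite smoothness, part (b) applies to any Riemann sum, but part (c) does not apply. \textit{Hardness.} Theorem~\ref{thm:lower} is conditional, and its instances have large variances.

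\textbf{Other directions.} It would be interesting to know whether the lower bound in $\eps$ persists for bounded variances. Another question is whether quantiles of an attribution can be computed as quickly as its moments.

\appendix
\section{List of symbols}
\begin{center}
\begin{tabularx}{\textwidth}{lX}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$Z,\ Y_k$ & Logits along the path, and their $k$-th partial derivatives times $\Delta_k$\\
$J_c,\ T_c^{(n)}$ & Mean integrand of the attribution, and its Taylor approximation\\
$B,\ d,\ p$ & Scale parameter, number of shared processes, order of the moment\\
$\Psi(u),\ \psi(u)$ & $\exp(-e^u)$ and $\exp(u-e^u)$\\
$\ell(\bz)$ & $\log\sum_je^{z_j}$, so that $\nabla\ell=S$\\
$D_c(\bz,\by)$ & $\nabla S_c(\bz)^T\by=S_c(\bz)\big(y_c-S(\bz)^T\by\big)$\\
\hline
\end{tabularx}
\end{center}

\section{Proof of Lemma \ref{lem:se}}
Let $\partial$ denote a mixed directional derivative of order $r\geq0$ at a fixed point, along directions $\mathbf u_1,\dots,\mathbf u_r$ of length at most $\|\Delta\|$. The spectral measure of the SE kernel is $\theta$ times the law of $\mathbf w\sim\mathcal N(0,l^{-2}\mathbf I)$. By H\"older's inequality, the prior variance satisfies
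\[
\sigma^2:=\E(\partial\tilde f)^2=\theta\,\E\prod_{i=1}^r(\mathbf u_i^T\mathbf w)^2\leq\theta\,(2r-1)!!\,(\|\Delta\|/l)^{2r}.
\]
Put $\bb=\Cov(\tilde f(\bX_U),\partial\tilde f)$, so that $0\leq\bb^T\bK_{UU}^{-1}\bb\leq\sigma^2$. By \eqref{eq:svgp},
\[
\E(\partial f)^2=\sigma^2-\bb^T\bK_{UU}^{-1}\bb+\bb^T\bK_{UU}^{-1}(\bS+\ba\ba^T)\bK_{UU}^{-1}\bb\leq\rho^2\sigma^2.
\]
The variables $Z_j^{(n)}$ and $Y_{jk}^{(n)}$ have the form $\partial f^{(j)}$, with $r=n$ and $r=n+1$ respectively. Since $(2n+1)!!\leq3^nn!\leq(2^nn!)^2$, all bounds in Definition~\ref{def:B} follow. \qed

\section{Proof of Theorem \ref{thm:mean}}

\subsection{Square, exponential and probit inverse link-functions}
Let $g$ be the link and put $u(m)=\E g(m+\sqrt v\,\xi)$ with $\xi$ standard normal. Lemma~\ref{lem:stein} gives $J=\mu u'(m)+\gamma u''(m)$. For the three links, $u(m)$ equals $m^2+v$, $e^{m+v/2}$ and $\Phi(m/\sqrt{1+v})$. Differentiating gives the first three rows.

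\subsection{Softmax and sigmoid inverse link-functions}
Since $\prod_j\Psi(z_j-t)=\Psi(\ell(\bz)-t)$, we have
\begin{equation}\label{eq:gumbel}
\psi(z_c-t)\prod_{j\neq c}\Psi(z_j-t)=S_c(\bz)\,\psi(\ell(\bz)-t).
\end{equation}
Let $V_c(\bz,\by,t)$ be the derivative of \eqref{eq:gumbel} with respect to $\bz$ in direction $\by$. The right-hand side gives
\begin{equation}\label{eq:V}
V_c=D_c\,\psi(\ell-t)+S_c\,(S^T\by)\,\psi'(\ell-t).
\end{equation}
Now $\int\psi=1$, $\int\psi'=0$ and $|\psi(u)|+|\psi'(u)|=O(e^{-|u|})$. Hence
\begin{equation}\label{eq:intV}
\int_\R V_c\,dt=D_c,\qquad \int_\R|V_c|\,dt+h\sum_{t\in t_0+h\Z}|V_c|=O(|\by|_\infty),
\end{equation}
uniformly in $\bz$, $t_0$ and $h\leq1$. This justifies exchanging expectations with integrals and sums over $t$.

By Lemma~\ref{lem:stein}, $\E[\Psi'(Z_j-t)Y_j]=Q_j(t)$, and therefore $\E[\psi'(Z_j-t)Y_j]=Q_j'(t)$. Also $\E\psi(Z_j-t)=P_j'(t)$. Apply the product rule to the left-hand side of \eqref{eq:gumbel} and use the independence of the pairs $(Z_j,Y_j)$. This gives $\E V_c(Z,Y,t)=W_c(t)$, so $J_c=\int W_c$ by \eqref{eq:intV}. For the sigmoid, take $C=2$, $P_2(t)=\exp(-e^{-t})$ and $Q_2=0$.

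\subsection{The lattice error}
\begin{lemma}\label{lem:theta}
Let $0<h\leq1$, $\omega=2\pi/h$ and $\Theta(u)=h\sum_{n\in\Z}\psi(u-nh)$. Then $\vartheta_r=\sup|(\Theta-1)^{(r)}|$ satisfies
\[
\vartheta_r\leq5.02\,\omega^{r+1/2}e^{-\pi^2/h}\quad(r=0,1,2),\qquad \vartheta_1\geq4\pi^2h^{-3/2}e^{-\pi^2/h}.
\]
\end{lemma}
\begin{proof}
The function $\psi$ is a Schwartz function with $\int\psi(u)e^{-iyu}du=\Gamma(1-iy)$. Poisson summation gives $\Theta(u)=\sum_{n\in\Z}\Gamma(1-in\omega)e^{in\omega u}$. For $y>0$,
\[
|\Gamma(1\pm iy)|^2=\frac{\pi y}{\sinh\pi y}=\frac{2\pi y\,e^{-\pi y}}{1-e^{-2\pi y}}.
\]
As $\omega\geq2\pi$, we obtain
\[
\vartheta_r\leq\frac{2\sqrt{2\pi}}{\sqrt{1-e^{-4\pi^2}}}\;\omega^{r+1/2}e^{-\pi^2/h}\sum_{n\geq1}n^{5/2}e^{-\pi^2(n-1)}.
\]
The fraction is below $5.014$. The series is below $1.001$, because $n^{5/2}\leq6^{n-1}$. For the lower bound, $\sup|\Theta'|$ is at least the modulus $\omega|\Gamma(1-i\omega)|$ of the first Fourier coefficient of $\Theta'$.
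\end{proof}

Put $E_c(\bz)=S_c(\bz)(\Theta(\ell(\bz))-1)$. By \eqref{eq:V} and Lemma~\ref{lem:stein},
\[
h\sum_nW_c(nh)-J_c=\E\big[\nabla E_c(Z)^TY\big]=\sum_j\E\big[\mu_j\partial_jE_c(Z)+\gamma_j\partial_j^2E_c(Z)\big].
\]
We have $\partial_jS_c=S_j(\mathbf 1_{j=c}-S_c)$ and $\partial_j^2S_c=(1-2S_j)\partial_jS_c$. Thus
\begin{align*}
\partial_jE_c&=(\Theta-1)\,\partial_jS_c+\Theta'S_cS_j,\\
\partial_j^2E_c&=(\Theta-1)\,\partial_j^2S_c+\Theta'\big(2S_j\partial_jS_c+S_cS_j(1-S_j)\big)+\Theta''S_cS_j^2.
\end{align*}
Using $\sum_c|\partial_jS_c|=2S_j(1-S_j)\leq1/2$ and $\sum_jS_j=1$, we get
\[
\sum_{c,j}|\partial_jE_c|\leq2\vartheta_0+\vartheta_1,\qquad \sum_{c,j}|\partial_j^2E_c|\leq2\vartheta_0+2\vartheta_1+\vartheta_2.
\]
Lemma~\ref{lem:theta} now gives \eqref{eq:lattice}, because
\[
5.02\,\big(1+\tfrac1\pi\big)(2\pi)^{3/2}<105,\qquad 5.02\,\big(1+\tfrac1\pi+\tfrac1{2\pi^2}\big)(2\pi)^{5/2}<700.
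\]
For sharpness, take deterministic logits with $Y_j=1$ for all $j$. Then $\bar\mu=1$, $\bar\gamma=0$ and $D_c=0$, and the left-hand side of \eqref{eq:lattice} equals $|\Theta'(\ell(\bm))|$. Since $\ell(\bm)$ can be any real number, the lower bound on $\vartheta_1$ applies. \qed

\section{Proof of Theorem \ref{thm:moments}}
We first prove the identity and a quadrature lemma. We then treat independent outputs, shared processes and the path integral, in this order. The symbol $\lesssim$ hides constants that depend only on $p$ and $d$.

Three elementary facts are used. First, every Gaussian variable $y$ satisfies $\|y\|_q\leq\sqrt q\,\|y\|_2$ for $q\geq2$. In particular, $|Y_k(\alpha)|_\infty$ has $L^{2p}$ norm $\lesssim CB$ when $F$ is $B$-bounded. Second, telescoping and H\"older's inequality give
\begin{equation}\label{eq:holder}
\Big|\E\prod_{a=1}^pX_a-\E\prod_{a=1}^p\tilde X_a\Big|\leq p\,\max_a\|X_a-\tilde X_a\|_p\;\max_a\big(\|X_a\|_p+\|\tilde X_a\|_p\big)^{p-1}.
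\end{equation}
Third, if $\bz\in\mathbb C^C$ and $|\im\bz|_\infty\leq1$, then $\re\sum_je^{z_j}\geq\cos(1)\sum_j|e^{z_j}|$. So $S$ is holomorphic there, $\sum_c|S_c(\bz)|\leq2$, and
\begin{equation}\label{eq:strip}
\sum_c|D_c(\bz,\by)|\leq6\,|\by|_\infty\qquad(\by\in\mathbb C^C).
\end{equation}

\subsection{The moment identity}
By the product rule on the left-hand side of \eqref{eq:gumbel},
\[
V_{c_a}(\bz,\by,t)=[\eta_a]\prod_j\big(g_{aj}(z_j-t)+\eta_a\,g_{aj}'(z_j-t)\,y_j\big).
\]
Multiply over $a$, group the factors by class, and use independence. This yields
\begin{equation}\label{eq:factor}
\E\prod_aV_{c_a}\big(Z(\alpha_a),Y_{k_a}(\alpha_a),t_a\big)=[\eta_1\cdots\eta_p]\prod_j\Pi_j(\eta).
\end{equation}
Integrating over $t$ and $\alpha$ proves (a), by \eqref{eq:intV} and Fubini's theorem.

\subsection{A quadrature rule for Gaussian means}
\begin{lemma}\label{lem:gauss}
Let $B\geq2$ and $\lambda\geq1$. Let $g$ be holomorphic on $\{\xi\in\mathbb C^r:\|\im\xi\|<1/B\}$, with $|g(\xi)|\leq H(1+\|\xi\|)^p$ there. Put $\tau=1/(B\lambda)$ and let $\phi_r$ be the standard normal density on $\R^r$. Then
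\[
\Big|\int g\phi_r-\tau^r\sum_{\xi\in\tau\Z^r,\ |\xi|_\infty\leq3\sqrt\lambda}g(\xi)\phi_r(\xi)\Big|=O(He^{-\lambda}).
\]
The rule has $O((B\lambda^{3/2})^r)$ nodes, and its weights sum to $O(1)$. The constants depend only on $r$ and $p$.
\end{lemma}
\begin{proof}
On the given domain, $|g\phi_r|=O(He^{-\|\re\xi\|^2/4})$. Shifting the contour by $1/(2B)$ along the frequency $\mathbf w$ shows that the Fourier transform of $g\phi_r$ is $O(He^{-\|\mathbf w\|/(2B)})$. By Poisson summation, the sum over the full lattice has error
\[
O\Big(H\sum_{\mathbf n\in\Z^r\setminus\{0\}}e^{-\pi\lambda\|\mathbf n\|}\Big)=O(He^{-\lambda}).
\]
At an omitted node, $e^{-\|\xi\|^2/4}\leq e^{-\lambda}e^{-\|\xi\|^2/8}$. Finally, $\tau^r\sum_{\xi\in\tau\Z^r}e^{-\|\xi\|^2/8}=O(1)$, which bounds both the omitted terms and the total weight.
\end{proof}

\subsection{Independent outputs}\label{sec:indep}
The moment in (b) is a convex combination of $R^p$ numbers of the form
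\begin{equation}\label{eq:node}
\E\prod_aX_a,\qquad X_a=D_{c_a}\big(Z(\alpha_a),Y_{k_a}(\alpha_a)\big).
\end{equation}
It suffices to compute each of them to within $\eps$. Assume $d=0$, let $\lambda\geq\Lambda$ be a parameter, and put $h=1/\lambda$.

\emph{Step 1: a finite lattice.} Let $m_a^*=\max_jm_j(\alpha_a)$ and define
\[
I_a=\{m_a^*+nh:\ n\in\Z,\ |nh|\leq4B\lambda\},\qquad \tilde X_a=h\sum_{t\in I_a}V_{c_a}\big(Z(\alpha_a),Y_{k_a}(\alpha_a),t\big).
\]
Let $\mathcal E_a$ be the event that $|Z_j(\alpha_a)-m_j(\alpha_a)|\leq2B\sqrt\lambda$ for all $j$. Its complement has probability at most $2Ce^{-2\lambda}\leq2e^{-\lambda}$. On $\mathcal E_a$,
\[
|\ell(Z(\alpha_a))-m_a^*|\leq\log C+2B\sqrt\lambda\leq3B\lambda.
\]
So every point of $m_a^*+h\Z$ outside $I_a$ is at distance at least $\lambda$ from $\ell(Z(\alpha_a))$. By \eqref{eq:V}, these points contribute $\lesssim e^{-\lambda}|Y_{k_a}(\alpha_a)|_\infty$ to the sum over the full lattice. By \eqref{eq:V} and Lemma~\ref{lem:theta}, the same bound holds for the difference between that full sum and $X_a$. Off $\mathcal E_a$ we use \eqref{eq:intV}. Together,
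\[
|X_a-\tilde X_a|\lesssim\big(e^{-\lambda}+\mathbf 1_{\mathcal E_a^c}\big)\,|Y_{k_a}(\alpha_a)|_\infty.
\]
The Cauchy--Schwarz inequality gives $\|X_a-\tilde X_a\|_p\lesssim CBe^{-\lambda/(2p)}$. By \eqref{eq:holder} and \eqref{eq:factor},
\begin{equation}\label{eq:finite}
\Big|\E\prod_aX_a-h^p\sum_{t\in I_1\times\dots\times I_p}[\eta_1\cdots\eta_p]\prod_j\Pi_j\Big|\lesssim(CB)^pe^{-\lambda/(2p)}.
\end{equation}
The sum has $O((B\lambda^2)^p)$ terms.

\emph{Step 2: the coefficients of $\Pi_j$.} Order the $2p$ Gaussian variables in \eqref{eq:Pi} with the $Z_j(\alpha_a)$ first, and write them as their mean plus $\mathbf L\xi$. Here $\xi$ is standard normal and $\mathbf L$ is a lower triangular Cholesky factor, possibly singular, whose rows have length at most $B$. The $Z_j(\alpha_a)$ depend only on $\xi_1,\dots,\xi_p$. The other coordinates of $\xi$ enter polynomially and are integrated out exactly in $O(1)$ operations.

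Each coefficient of $\Pi_j$ is then a $p$-dimensional Gaussian mean. Its integrand is a polynomial of degree at most $p$, with coefficients $\lesssim B^p$, times $p$ factors from $\{\Psi,\pm\psi,\psi'\}$ evaluated at $Z_j(\alpha_a)-t_a$. These functions are entire, and they are bounded on $|\im u|\leq1$ because $\re e^u\geq\cos(1)|e^u|$ there. Lemma~\ref{lem:gauss} therefore computes every coefficient in $O((B\lambda^{3/2})^p)$ operations, with error at most some $\eps'\lesssim B^pe^{-\lambda}$.

\emph{Step 3: multiplication.} Multiply the $C$ approximate polynomials modulo $\eta_1^2,\dots,\eta_p^2$. This takes $O(C)$ operations. The required coefficient is a sum of $C^p$ products, one for each assignment of $\eta_1,\dots,\eta_p$ to classes. Each product has $C$ factors. At most $p$ of them belong to nonconstant monomials, and these are $\lesssim B^p$. The others lie in $[0,1]$, since $0\leq\Psi,\psi\leq1$. If $\eps'\leq1/C$, then telescoping and $(1+\eps')^C\leq e$ show that each product changes by $\lesssim CB^{p^2}\eps'$. The sum in \eqref{eq:finite}, including its factor $h^p$, thus changes by
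\[
\lesssim(B\lambda)^p\,C^{p+1}B^{p^2+p}\,e^{-\lambda}.
\]

Choose $\lambda$ to be a sufficiently large constant multiple of $\Lambda$. Then $\eps'\leq1/C$ and the total error is at most $\eps$. The cost of \eqref{eq:node} is
\[
O\big((B\lambda^2)^p\cdot C\cdot(B\lambda^{3/2})^p\big)=O\big(C(B^2\Lambda^{7/2})^p\big),
\]
which proves (b) for $d=0$. If $p=1$, the factor $\Pi_j$ is the same for all $c_1\neq j$. Storing the prefix and suffix products of these factors gives all $C$ classes with $O(C)$ multiplications per lattice point.

\subsection{Shared processes}
Let $d\geq1$. The $2pd$ coordinates of $F_1(\bx_{\alpha_a})$ and $\Delta_{k_a}\partial_{k_a}F_1(\bx_{\alpha_a})$, $a=1,\dots,p$, are linear functions of a standard normal vector $\zeta\in\R^{2pd}$. Each $Z_j(\alpha_a)$ and $Y_{jk_a}(\alpha_a)$ is the sum of its counterpart for $F_0$ and a linear form in $\zeta$. As $F_1$ is centered and independent of $F_0$, the process $F_0$ is $B$-bounded and these forms have norm at most $B$.

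Let $g(\zeta)$ be the mean of $\prod_aX_a$ over $F_0$. By \eqref{eq:strip} and dominated convergence, $g$ extends holomorphically to $\|\im\zeta\|<1/B$, with $|g(\zeta)|\lesssim(CB)^p(1+\|\zeta\|)^p$. Lemma~\ref{lem:gauss}, with $\lambda$ a large constant multiple of $\Lambda$, reduces \eqref{eq:node} to $O((B\Lambda^{3/2})^{2pd})$ values of $g$, up to error $\eps/2$. The total weight is $O(1)$, so it suffices to find each value to within a small constant multiple of $\eps$.

At each node we have $\|\zeta\|\lesssim\sqrt\Lambda$. Given $\zeta$, the classes are independent and satisfy the bounds used in Appendix~\ref{sec:indep}, with $B$ replaced by $O(B\sqrt\Lambda)$. Each value thus costs $O(C(B^2\Lambda^{7/2})^p\Lambda^p)$. Since $\Lambda^p\leq\Lambda^{pd}$, this proves \eqref{eq:cost}. For $p=1$ the nodes do not depend on the class, so all classes are again obtained together.

\subsection{The path integral}
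\begin{lemma}\label{lem:path}
Let $F$ be $B$-analytic and $n\geq1$. Put $q=p(n+1)+\log C$ and $H=28B\sqrt q$. Let $\nu$ be the composite $n$-point Gauss--Legendre rule on $\lceil H\rceil$ equal subintervals of $[0,1]$. Then
\[
\|IG_{ck}-IG^\nu_{ck}\|_p\leq6H\,2^{-n}.
\]
\end{lemma}
\begin{proof}
Write $D(\alpha)=D_c(Z(\alpha),Y_k(\alpha))$. Fix $\alpha$ and define
\[
X=\sum_{i\geq1}\frac{|Z^{(i)}(\alpha)|_\infty}{i!\,(2B)^i}+\sum_{i\geq0}\frac{|Y_k^{(i)}(\alpha)|_\infty}{i!\,(2B)^{i+1}}.
\]
The $L^q$ norm of a maximum of $C$ variables is at most $C^{1/q}\leq e$ times their largest $L^q$ norm. Hence $\|X\|_q\leq2e\sqrt q$ and $\|1+X\|_q\leq7\sqrt q$.

Consider the complex disc of radius $1/(4B(1+X))$ around $\alpha$. The Taylor series of $Z$ and $Y_k$ converge on it. Each coordinate of the first stays within $1/2$ of its real value at $\alpha$, and each coordinate of the second is bounded by $2BX$. The derivative $D^{(n)}(\alpha)$ depends only on the Taylor coefficients. So \eqref{eq:strip} and Cauchy's estimate give
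\[
|D^{(n)}(\alpha)|\leq n!\cdot12BX\,\big(4B(1+X)\big)^n\leq3\,n!\,\big(4B(1+X)\big)^{n+1}.
\]
As $q\geq p(n+1)$, it follows that $\|D^{(n)}(\alpha)\|_p\leq3\,n!\,H^{n+1}$ for every $\alpha$.

On each subinterval, expand $D$ to degree $n-1$ at the midpoint. By the integral form of the remainder and Minkowski's inequality, the remainder has $L^p$ norm at most $3H^{n+1}(2H)^{-n}=3H2^{-n}$ at every point. The rule integrates the polynomials exactly. Both $\nu$ and Lebesgue measure are probability measures on $[0,1]$, so the error is at most twice this bound.
\end{proof}

Both $IG_{ck}$ and $IG^\nu_{ck}$ have $L^p$ norm $\lesssim CB$. By \eqref{eq:holder} and Lemma~\ref{lem:path}, some $n=O(\Lambda)$ makes the two joint moments differ by at most $\eps/2$. The rule then has $R=n\lceil H\rceil=O(B\Lambda^{3/2})$ nodes. Applying (b) with accuracy $\eps/2$ proves (c). \qed

\section{Proof of Theorem \ref{thm:taylor}}

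\subsection{The remainder at every order}
Define the constant-coefficient operators
\[
\cL=\tfrac12\sum_{i,j}\Cov(Z_i,Z_j)\,\partial_i\partial_j,\qquad \cD_1=\sum_j\mu_j\partial_j,\qquad \cD_2=\sum_{i,j}\Cov(Z_i,Y_j)\,\partial_i\partial_j.
\]
Lemma~\ref{lem:stein} gives $J_c=\E\cD_1S_c(Z)+\E\cD_2S_c(Z)$.

Let $\cT_r$ denote the Taylor polynomial of degree $r$ at $\bm$. The difference $\E[Y_j\mid Z]-\mu_j$ is linear in $Z-\bm$. Hence, using Lemma~\ref{lem:stein} again,
\begin{align*}
T_c^{(n)}&=\sum_j\E\big[\mu_j\,(\cT_{2n}\partial_jS_c)(Z)+(Y_j-\mu_j)\,(\cT_{2n-1}\partial_jS_c)(Z)\big]\\
&=\E(\cT_{2n}\cD_1S_c)(Z)+\E(\cT_{2n-2}\cD_2S_c)(Z).
\end{align*}
Put $Z^t=\bm+\sqrt t\,(Z-\bm)$. For smooth $g$ with polynomially bounded derivatives, Lemma~\ref{lem:stein} gives $\frac d{dt}\E g(Z^t)=\E\cL g(Z^t)$. Taylor's formula in $t$ then reads
\[
\E g(Z)=\sum_{i=0}^n\frac{\cL^ig(\bm)}{i!}+\int_0^1\frac{(1-t)^n}{n!}\,\E\cL^{n+1}g(Z^t)\,dt.
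\]
Applying this to $\cT_{2n}g$ shows that the finite sum equals $\E(\cT_{2n}g)(Z)$. Therefore
\begin{equation}\label{eq:remainder}
J_c-T_c^{(n)}=\int_0^1\E\Big[\frac{(1-t)^n}{n!}\,\cL^{n+1}\cD_1S_c(Z^t)+\frac{(1-t)^{n-1}}{(n-1)!}\,\cL^n\cD_2S_c(Z^t)\Big]dt.
\end{equation}

Let $I$ be a random class with distribution $S(\bz)$. The function $\mathbf w\mapsto\ell(\bz+\mathbf w)-\ell(\bz)$ is the cumulant generating function of the indicators $\mathbf 1_{I=j}$. The moment--cumulant formula gives
\[
\partial_{j_1}\cdots\partial_{j_r}\ell(\bz)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{b\in\mathcal P}\Pr(I=j_a\text{ for all }a\in b).
\]
For each partition, the product sums to one over $j_1,\dots,j_r$. Thus $\sum_{j_1,\dots,j_r}|\partial_{j_1}\cdots\partial_{j_r}\ell|\leq\kappa_r$. Since $S_c=\partial_c\ell$ and $|\Cov(Z_i,Z_j)|\leq\bar v$, part (a) follows from \eqref{eq:remainder}.

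\subsection{Constants for independent outputs}
Let $X$ take values in $[-1,1]$ and have mean $2a-1$, and put $u=a(1-a)\leq1/4$. By convexity, its absolute central moments are at most those of the distribution on $\{-1,1\}$ with the same mean:
\[
\E|X-\E X|^r\leq2^ru\,\big(a^{r-1}+(1-a)^{r-1}\big).
\]
For $r=2$ and $r=3$ this equals $4u$ and $8u(1-2u)$, both at most $1$. For $r\geq4$ it is at most $2^ru(1-3u)\leq2^r/12$.

Apply the moment--cumulant formula to centered variables, so that partitions with a singleton drop out, and use H\"older's inequality. Joint cumulants of five and of six variables with values in $[-1,1]$ are then bounded in absolute value by
\[
\tfrac83+10=\tfrac{38}3\qquad\text{and}\qquad\tfrac{16}3+15\cdot\tfrac43+10+30=\tfrac{196}3.
\]
The mixed derivative of $S_c$ along vectors $\mathbf u^1,\dots,\mathbf u^r$ is the joint cumulant of $\mathbf 1_{I=c}-\frac12$ and $u^1_I,\dots,u^r_I$. It is therefore bounded by $\frac{19}3\prod_i|\mathbf u^i|_\infty$ for $r=4$, and by $\frac{98}3\prod_i|\mathbf u^i|_\infty$ for $r=5$.

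For independent outputs, $\cL$ and $\cD_2$ have the form $\sum_jw_j\partial_j^2$. Such an operator is the average of $(\sum_j\sigma_jw_j\partial_j)(\sum_j\sigma_j\partial_j)$ over independent uniform signs $\sigma_j$. It follows that
\[
|\cL^2\cD_1S_c|\leq\tfrac{49}6\,\bar\mu\bar v^2,\qquad|\cL\cD_2S_c|\leq\tfrac{19}6\,\bar\gamma\bar v.
\]
With $n=1$, \eqref{eq:remainder} gives the constants $49/12<4.1$ and $19/6<3.2$. This proves (b).

\subsection{Sharpness and divergence}
In \eqref{eq:example} at $\alpha=1$ we have $S_1=s(z_1-z_2)$, $\bar\mu=1$, $\bar\gamma=0$ and
\[
T_1^{(n)}=2\sum_{i=0}^n\frac{v^i}{i!}\,s^{(2i+1)}(0).
\]
The partial fraction expansion $s(u)=\frac12+\sum_{r=1,3,5,\dots}2u/(u^2+r^2\pi^2)$ gives $|s^{(2i+1)}(0)|\geq2\,(2i+1)!/\pi^{2i+2}$. For every $v>0$ the terms are therefore unbounded, and so are the partial sums. Part (a), applied at order $n+1$, shows that
\[
J_1-T_1^{(n)}=\frac{2\,s^{(2n+3)}(0)}{(n+1)!}\,v^{n+1}+O(v^{n+2})\qquad(v\to0).
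\]
The leading coefficient is nonzero. For $n=1$ it is $s^{(5)}(0)=1/4$.

For the second term, take $f^{(j)}(x)=m_j+(1+x)\sqrt v\,\xi_j$, $j=1,2$, at the same point of the same path. Then $\bar\mu=0$ and $\bar\gamma=v$, and the same argument gives
\[
J_1-T_1^{(n)}=\frac{2\,s^{(2n+2)}(m_1-m_2)}{n!}\,\bar\gamma v^n+O(v^{n+2}).
\]
As $s$ is not a polynomial, the coefficient is nonzero for suitable $m_1-m_2$. \qed

\section{Proof of Theorem \ref{thm:lower}}
By completeness, $\E\,IG_{11}=\E S_1(\bm+\bA\xi)-1/C$ in the model \eqref{eq:linear}. We show that a bounded number of such means decides 3-SAT. Put $N=\lfloor d/2\rfloor$ and group $2N$ coordinates of $\xi$ into pairs $(\xi_{b1},\xi_{b2})$, $b=1,\dots,N$. Multiplicative constants in this appendix may depend on $d$.

\subsection{Encoding a formula by affine forms}
Take a formula with $n$ variables and at most $8n^3$ clauses of three literals each. After adding fewer than $N$ variables, we may split the variables into $N$ blocks of equal size. Number the $L=2^{n/N}$ assignments of each block by $i=0,\dots,L-1$, and put
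\[
\tau_{bi}(\xi)=L^2\xi_{b2}-2iL\,\xi_{b1}+i^2.
\]
If $(\xi_{b1},\xi_{b2})=(i'/L,\,(i'/L)^2)$, then $\tau_{bi}=(i-i')^2$. We use two families of affine forms with integer coefficients.
\begin{itemize}
\item The \emph{selection forms} of block $b$ are $2-20\tau_{bi}$, for $i=0,\dots,L-1$.
\item Let a clause have its literals in blocks $b_1,b_2,b_3$, not necessarily distinct. For every triple $(i_1,i_2,i_3)$ such that assignment $i_a$ of block $b_a$ makes the $a$-th literal false for $a=1,2,3$, there is a \emph{clause form} $12-20\sum_{a=1}^3\tau_{b_ai_a}$.
\end{itemize}
There are at most $8n^3L^3$ clause forms.

Suppose that the block assignments $i_1^*,\dots,i_N^*$ satisfy the formula. Consider the event that, for each $b$, both coordinates of the $b$-th pair are within $1/(60L^2)$ of $(i_b^*/L,\,(i_b^*/L)^2)$. Since $\phi\geq1/5$ on $[-1.1,1.1]$, it has probability at least $(150L^2)^{-2N}$. On this event, $|\tau_{bi}-(i-i_b^*)^2|\leq1/20$ for all $b$ and $i$. Hence each block has a selection form that is at least $1$. Every clause form has $i_a\neq i^*_{b_a}$ for some $a$, so it is at most $12-17<-1$.

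Suppose instead that the formula is unsatisfiable. We claim that for every $\xi$, either some block has all its selection forms at most $-1$, or some clause form is at least $1$. If the first alternative fails, each block $b$ has an assignment $i$ with $\tau_{bi}<3/20$. Together these assignments falsify a clause. The corresponding clause form exceeds $12-9>1$.

\subsection{Detecting satisfiability from softmax means}
Put $\Omega_0=2^{-N-4}(150L^2)^{-2N}$, and choose an integer $\beta=O(n)$ with
\[
e^\beta\geq\max\{8n^3L^3,\ 4L/\Omega_0\}.
\]
Let $w_0$ be the sum of $e^{\beta g(\xi)}$ over all clause forms $g$, and let $w_b$ be the same sum over the selection forms of block $b$. For $I\subseteq\{1,\dots,N\}$, the number
\[
p_I=\E\Big(1+w_0+\sum_{b\in I}w_b\Big)^{-1}
\]
has the form $\E S_1(\bm+\bA\xi)$. Class $1$ has logit zero, and the other logits are $\beta$ times the forms that appear. Using $1/x=\int_0^\infty e^{-tx}dt$, we obtain
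\[
\Omega:=\sum_I(-1)^{|I|}p_I=\E\int_0^\infty e^{-t(1+w_0)}\prod_{b=1}^N\big(1-e^{-tw_b}\big)\,dt.
\]
The integrand is nonnegative.

If the formula is satisfiable, then on the event above $w_0\leq1$ and $w_b\geq1$ for $b=1,\dots,N$. The inner integral is then at least $2^{-N}\int_1^\infty e^{-2t}dt\geq2^{-N-4}$. Thus $\Omega\geq\Omega_0$.

If it is unsatisfiable, then for every $\xi$ either $w_0\geq e^\beta$, or $w_b\leq Le^{-\beta}$ for some block $b$. In the first case the inner integral is at most $e^{-\beta}$. In the second it is at most $\int_0^\infty tw_b\,e^{-t}dt\leq Le^{-\beta}$. Thus $\Omega\leq\Omega_0/4$.

Estimates of all $p_I$ to within $\eps=2^{-N-2}\Omega_0$ determine $\Omega$ to within $\Omega_0/4$, and so decide the formula. Taking medians of a bounded number of runs makes all $2^N$ estimates correct simultaneously with probability at least $2/3$.

\subsection{Running time}
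The instances have $C=O(L^4)$, $B=O(L^3)$ and $1/\eps=O(L^{4N})$. Since $d\leq3N$, an algorithm as in the theorem would solve all of them in time
\[
O\big(L^{7\chi d+4\chi N}\big)=O\big(2^{25\chi n}\big).
\]
Constructing them takes time $O(L^{c_0})=O(2^{c_0n/N})$ for an absolute constant $c_0$. Let $\delta$ be the constant in rETH. Choose $\chi=\delta/25$, and choose $d_0\geq2$ so that $\lfloor d_0/2\rfloor\geq c_0/\delta$. Then 3-SAT is decided in randomized time $O(2^{\delta n})$, which contradicts rETH. \qed

\end{document}
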